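\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand\tr{\operatorname{tr}}
\newcommand\dg{\operatorname{dg}}
\newcommand\diag{\operatorname{diag}}
\newcommand\EE{\mathbb E}
\newcommand\CN{\mathcal N}
\newcommand\CS{\mathcal S}
\newcommand\CV{\mathcal V}
\newcommand\CP{\mathcal P}
\newcommand\CT{\mathcal T}
\newcommand\CE{\mathcal E}

\title{Testing linear hypotheses in high-dimensional regressions\\ when every observation has its own covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilks' test is affine invariant, and random matrix theory has made it usable when the numbers of responses and regressors are proportional to the sample size. The known corrections rest on a common error covariance matrix. Without it, their size can tend to one even in a balanced design. In this paper each of the $n$ Gaussian observations has its own unknown $p\times p$ covariance matrix. We correct the two log-determinants in Wilks' $\Lambda$ by a concave maximisation with one variable per observation. Under explicit conditions on the design and on an effective dimension-to-sample-size ratio, the resulting affine invariant statistic is asymptotically standard normal under the null. We also obtain its local power. When the covariance matrices are in fact equal and the design is balanced, the test is asymptotically equivalent to the corrected likelihood ratio test. An application gives an invariant solution of the multiple sample Behrens--Fisher problem in which a group may contain only three observations, while the dimension is proportional to the total sample size.
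\end{abstract}

\section{Introduction}

The classical procedures of multivariate analysis do not depend on the coordinates in which the responses are recorded. This matters particularly in high dimension, where strong correlations between variables are the rule. Invariance requires the inversion of a sample covariance matrix, which has a large effect when the dimension is comparable to the sample size. For identically distributed Gaussian errors the effect depends only on the dimensions and can be subtracted. For heteroscedastic errors it depends on all the unknown covariance matrices.

Bai, Jiang, Yao and Zheng (2013) carried out the subtraction for Wilks' statistic and obtained the corrected likelihood ratio test (CLRT). Their simulations show the benefit of invariance: least-squares statistics lose both size control and power under strong correlations, while the CLRT does not. He, Jiang, Wen and Xu (2021) enlarged the range of dimensions, Dette and D\"ornemann (2020) studied many groups, and Li, Aue and Paul (2020) proposed regularised versions. In these works the observations share one covariance matrix under the null.

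For unequal covariance matrices, the invariant procedures of James (1954), Anderson (1963) and Johansen (1980) need every group to be larger than the dimension. High-dimensional procedures for general designs, such as those of Yamada et al.\ (2020) and Lou, Zhang and Wu (2023), are of least-squares type and give up invariance. For a single response, Cattaneo, Jansson and Newey (2018) allow many nuisance regressors, and Anatolyev and S{\o}lvsten (2023) allow many restrictions. We know of no affine invariant test that is valid under heteroscedasticity when the responses, the restrictions and the nuisance regressors are all numerous. The purpose of this paper is to construct one.

Specifically, consider the model
\begin{equation}\label{model}
x_i=Bz_i+\varepsilon_i,\qquad \varepsilon_i\sim\CN_p(0,\Sigma_i)\ \text{independent},\qquad i=1,\dots,n.
\end{equation}
Put $X=(x_1,\dots,x_n)$, and suppose that the known $q\times n$ matrix $Z=(z_1,\dots,z_n)$ has rank $q$. Split $B=(B_1,B_2)$ into $q_1$ and $q_2$ columns, with corresponding row blocks $Z_1,Z_2$ of $Z$. After subtraction of a known matrix from $X$, the general linear hypothesis is
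\begin{equation}\label{H0}
H_0:\ B_1=0 .
\end{equation}
If $\Pi_0$ and $\Pi_1$ are the orthogonal projections onto $\ker Z_2$ and $\ker Z$, Wilks' statistic satisfies
\[
-\log\Lambda_n=\log|X\Pi_0X'|-\log|X\Pi_1X'| .
\]

When $p$, $q_1$ and $n$ grow proportionally, this statistic fluctuates on the scale $1$, and heteroscedasticity can move it by an amount of order $n$. The displacement must therefore be removed with a relative error $o(1/n)$. This has to be done with one observation for each $\Sigma_i$. We do not assume that these matrices are sparse, proportional or commuting, or that they follow any model.

In \S\ref{sec:clt} we define a corrected log-determinant and state a central limit theorem for it. In \S\ref{sec:test} we derive the test and its local power, verify the conditions for two classes of designs, and compare the test with the CLRT. The multiple sample problem is treated in \S\ref{sec:multi}, where we also show that the CLRT can fail in a balanced layout. The central limit theorem is proved in \S\ref{sec:proofs}.

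\section{A CLT for corrected log-determinants}\label{sec:clt}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\circ$ for the entrywise product and $\rho$ for the spectral radius. The diagonal matrix with diagonal $v$ is $D_v$, and $\dg F$ is the vector of diagonal entries of $F$. The positive constants $C$ and $\delta$ do not depend on $n$. The notation $Y_n\prec r_n$ means that $Y_n=O_P(n^\epsilon r_n)$ for every $\epsilon>0$. Throughout, $p\le n$ and $n\to\infty$.

Let $A$ be a positive semidefinite $n\times n$ matrix, and set
\[
\widetilde R=A-AX'(XAX')^{-1}XA,\qquad R(v)=(I+\widetilde RD_v)^{-1}\widetilde R .
\]
The \emph{corrected log-determinant} is
\begin{equation}\label{L}
L_A(X)=\sup_v\ell(v),\qquad \ell(v)=\log|XAX'|+\log|I+\widetilde RD_v|-\tr(AD_v),
\end{equation}
where $v\in\mathbb R^n$ ranges over the convex set on which the eigenvalues of $I+\widetilde RD_v$ are positive. The function $\ell$ is concave, with gradient $\dg(R(v)-A)$ and Hessian $-R(v)\circ R(v)$. We denote by $\widehat R$ the value of $R(v)$ at the maximiser. It is positive semidefinite, it satisfies $X\widehat R=0$, and it has the same diagonal as $A$. Thus the correction restores to each observation the weight that it had before $X$ was projected out.

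The following quantities depend on $A$ alone. With $M=A\circ A$ and $\alpha_{kl}=(A_{ik}A_{il})_{i\le n}$, let
\begin{equation}\label{OP}
\Omega_{kl}=\alpha_{kl}'M^{-1}\alpha_{kl},\qquad
P_{ij,kl}=A_{ik}A_{jl}+A_{il}A_{jk}-2\alpha_{ij}'M^{-1}\alpha_{kl}.
\end{equation}
Since $\alpha_{kk}=Me_k$, we have $\Omega_{kk}=A_{kk}^2$ and $P_{ij,kk}=0$. A \emph{weight array} is a nonrandom symmetric matrix $c$ with $\max|c_{ij}|\le C$ and $\sum|c_{ij}|\le Cn$. To it we associate the matrix
\[
\CP(c)_{kl}=\sum_{i<j}c_{ij}P_{ij,kl}^2 .
\]

Now take two nonrandom matrices $A_0,A_1\succeq0$ with a common diagonal $d$. Objects built from $A_a$ carry the index $a\in\{0,1\}$. Let $X$ have independent Gaussian columns with covariance matrices $\Sigma_i$, and suppose that $\Sigma=\sum_id_i\Sigma_i$ is invertible. Define
\[
\mu=\Sigma^{-1/2}\EE X,\quad \Gamma_i=\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2},\quad
\kappa_i=\tr\Gamma_i,\quad K_{ij}=\tr\Gamma_i\Gamma_j,
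\]
\begin{equation}\label{phi}
M_{ab}=A_a\circ A_b,\qquad \varphi_{ab}=-\log|I-M_{ab}K|,\qquad K^{ab}=K(I-M_{ab}K)^{-1}.
\end{equation}
We assume that, for $a=0,1$,
\begin{itemize}
\item[(A1)] $\|A_a\|\le C$ and $M_{aa}\succeq\delta I$;
\item[(A2)] $\Sigma_i\preceq C\Sigma/n$ for every $i$;
\item[(A3)] $\rho(M_{aa}K)\le1-\delta$;
\item[(A4)] $\tr(\mu A_a\mu')\le C$ and $\eta:=\max_{a,i}\|\mu A_ae_i\|\le Cn^{-1/3}$.
\end{itemize}
Condition (A2) bounds each covariance matrix by a multiple of their average, which may itself be arbitrarily ill conditioned. The number $\rho(M_{aa}K)$ is the effective dimension-to-sample-size ratio. Condition (A4) will hold trivially under the null.

\begin{theorem}\label{T:clt}
Assume (A1)--(A4). With probability tending to one, the supremum defining $L_{A_a}(X)$ is attained at a unique point. Moreover, the following hold for $a=0,1$.
\begin{itemize}
\item[(i)] We have
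\begin{align}
\ell_a(-\kappa)&=\log|\Sigma|+\log|I+\mu A_a\mu'|-\tfrac12\varphi_{aa}+\chi_a+o_P(1),\label{i1}\\
L_{A_a}(X)&=\ell_a(-\kappa)+\tr(\Omega_aK^{aa})+o_P(1).\label{i2}
\end{align}
Here $(\chi_0,\chi_1)$ is asymptotically centred normal with covariances $2\varphi_{ab}$, in the sense that the difference of the characteristic functions tends to zero.
\item[(ii)] $\|\widehat R_a\circ\widehat R_a-(M_{aa}^{-1}-K)^{-1}\|\prec n^{-1/4}$.
\item[(iii)] For every weight array $c$,
$\ \sum_{i,j}c_{ij}(\widehat R_a-A_a)_{ij}^2=\tr(\CP_a(c)K^{aa})+o_P(1)$.
\item[(iv)] If $\mu=0$, then $\|\widehat R_a-R_a(-\kappa)\|+\max_{i,j}|(\widehat R_a-A_a)_{ij}|\prec n^{-1/2}$.
\end{itemize}
\end{theorem}

Variances of the form \eqref{phi} are familiar from Gram matrices with a variance profile (Hachem, Loubaton and Najim, 2008). Theorems of that kind centre the statistic at a deterministic equivalent which depends on the whole profile. In Theorem~\ref{T:clt} the only unbounded term is $\log|\Sigma|$, and it is the same for $a=0$ and $a=1$. Parts (ii) and (iii) will allow us to estimate the bounded terms.

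The next lemma collects some elementary facts.

\begin{lemma}\label{L:el}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] $K\succeq0$ and $0\le K_{ij}\le C/n$. The absolute row sums of $M_{ab}$ and $\Omega_a$ are bounded.
\item[(b)] $\rho(M_{aa}K)\le\|A_a\|\max_i\kappa_i$.
\item[(c)] Under (A3), $\rho(M_{01}K)\le1-\delta$, $\ 0\preceq K^{ab}\preceq K/\delta$, $\ 0\le\varphi_{ab}\le C$, and
\[
\varphi_{00}+\varphi_{11}-2\varphi_{01}\ge\sum_{i,j}(A_0-A_1)_{ij}^2K_{ij}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\|\Gamma_i\|\le C/n$, $\sum_jA_{ij}^2\le\|A\|^2$ and $0\le\Omega_{kl}\le\delta^{-1}\sum_iA_{ik}^2A_{il}^2$.

Since $\sum d_i\Gamma_i=I$, we have $Kd=\kappa$. Hence $(M_{aa}Kd)_i\le\|A_a\|d_i\max_j\kappa_j$. The matrix $M_{aa}K$ has nonnegative entries and $d$ is positive, which gives (b).

For (c), write, with cyclic indices,
\[
\tr(M_{ab}K)^k=\sum_{i_1,j_1,\dots,i_k,j_k}\ \prod_r(A_a)_{i_rj_r}\prod_r(A_b)_{i_rj_r}\prod_rK_{j_ri_{r+1}} .
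\]
This is an inner product with nonnegative weights. Therefore $\tr(M_{00}K)^k+\tr(M_{11}K)^k\ge2\tr(M_{01}K)^k$. The eigenvalues of $M_{ab}K$ are nonnegative, because $M_{ab}\succeq0$. Letting $k\to\infty$ bounds $\rho(M_{01}K)$, and the bounds on $K^{ab}$ and $\varphi_{ab}$ follow. Finally, expand $\varphi_{ab}=\sum_k\tr(M_{ab}K)^k/k$ and keep the term $k=1$.
\end{proof}

\section{Testing a general linear hypothesis with unequal covariance matrices}\label{sec:test}

\subsection{A heteroscedasticity-corrected LR test}

We call $A_0,A_1\succeq0$ a \emph{matched pair} for \eqref{H0} if
\[
Z_2A_0=0,\qquad ZA_1=0,\qquad \dg A_0=\dg A_1 .
\]
They take the place of $\Pi_0$ and $\Pi_1$; explicit choices are given in \S\ref{sec:design}. We replace $-\log\Lambda_n$ by $L_{A_0}(X)-L_{A_1}(X)$. By Theorem~\ref{T:clt}, its asymptotic null mean and variance are
\begin{align*}
f_1(K)&=\tr(\Omega_0K^{00})-\tr(\Omega_1K^{11})-\tfrac12(\varphi_{00}-\varphi_{11}),\\
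f_2(K)&=2(\varphi_{00}+\varphi_{11}-2\varphi_{01}),
\end{align*}
regarded as functions of $K$ through \eqref{phi}. We estimate $K$ by soft thresholding of eigenvalues:
\[
\widehat K=\Big(M_{00}^{-1}-(\widehat R_0\circ\widehat R_0)^{-1}-n^{-1/5}I\Big)_+ ,
\]
where $F_+$ is the positive part of a symmetric matrix $F$.

Substituting $\widehat K$ for $K$ is not enough. Many small eigenvalues of $K$ can together contribute to the linear part $\tr(\Theta_rK)$ of $f_r$, where
\[
\Theta_1=\Omega_0-\Omega_1-\tfrac12(M_{00}-M_{11}),\qquad
\Theta_2=2(A_0-A_1)\circ(A_0-A_1).
\]
Matching makes the diagonals of $\Theta_1$ and $\Theta_2$ vanish. So the linear parts do not involve the quantities $K_{ii}=\tr\Gamma_i^2$, each of which concerns a single observation, and Theorem~\ref{T:clt}(iii) can be used to estimate them. We assume that
\begin{itemize}
\item[(A5)] there are weight arrays $c^{(1)},c^{(2)}$ with $\|\Theta_r-\CP_0(c^{(r)})\|_F\le Cn^{1/20}$;
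\item[(A6)] $\sum_{i,j}(A_0-A_1)_{ij}^2K_{ij}\ge\delta$.
\end{itemize}
Like (A1), condition (A5) concerns only the known design. Put
\[
\widehat f_r=f_r(\widehat K)+\sum_{i,j}c^{(r)}_{ij}(\widehat R_0-A_0)_{ij}^2
-\tr\big\{\CP_0(c^{(r)})\widehat K(I-M_{00}\widehat K)^{-1}\big\},
\]
\begin{equation}\label{T}
T_n=\widehat f_2^{\,-1/2}\big\{L_{A_0}(X)-L_{A_1}(X)-\widehat f_1\big\},
\end{equation}
and set $T_n=0$ if some ingredient is undefined. The test rejects for large $T_n$. The statistic is unchanged by $X\mapsto FX+F_2Z_2$, for every invertible $F$ and every $F_2$.

\begin{theorem}\label{T:main}
In the model \eqref{model}, let $A_0,A_1$ be a matched pair, and assume (A1)--(A3), (A5) and (A6). Then, under $H_0$,
\[
T_n\Rightarrow\CN(0,1).
\]
More generally, under alternatives satisfying (A4),
\[
T_n-\frac{\psi_n}{\sqrt{f_2(K)}}\Rightarrow\CN(0,1),\qquad
\psi_n=\log\big|I+\Sigma^{-1}B_1Z_1A_0Z_1'B_1'\big| .
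\]
\end{theorem}

\begin{proof}
We have $\mu A_1=0$ and $\mu A_0=\Sigma^{-1/2}B_1Z_1A_0$. In particular (A4) holds under $H_0$, and $\psi_n$ is bounded under (A4). Lemma~\ref{L:el} and (A6) give $2\delta\le f_2(K)\le C$. By Theorem~\ref{T:clt}(i), it remains to show that $\widehat f_r-f_r(K)\to0$ in probability.

Let $\widetilde K=M_{00}^{-1}-(\widehat R_0\circ\widehat R_0)^{-1}$. Since $(M_{00}^{-1}-K)^{-1}\succeq\delta I$, Theorem~\ref{T:clt}(ii) shows that $\|\widetilde K-K\|\le n^{-1/5}$ with probability tending to one. On this event $\|\widehat K-K\|\le2n^{-1/5}$. Also $\widetilde K-n^{-1/5}I\preceq K$, so $\tr\widehat K\le\tr K\le C$. The squared Frobenius norm is at most the product of the operator and trace norms, whence
\begin{equation}\label{Khat}
\|\widehat K-K\|_F\le Cn^{-1/10}.
\end{equation}

On the segment from $K$ to $\widehat K$, the trace is bounded and the three spectral radii are at most $1-\delta/2$. So $\|K^{ab}\|_F\le C$ there. The gradients of $\varphi_{ab}$ and of $\tr(FK^{aa})$, for symmetric $F$, are
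\[
M_{ab}+M_{ab}K^{ab}M_{ab}\qquad\text{and}\qquad(I+M_{aa}K^{aa})F(I+K^{aa}M_{aa}).
\]
The matrices $M_{ab}$, $\Omega_a$ and $\Theta_r$ have bounded operator norms. Hence the gradients of $f_r$ and of $\tr(\Theta_rK^{00})$ both lie within bounded Frobenius distance of $\Theta_r$. By (A5), the gradient of
\[
f_r(K)-\tr(\CP_0(c^{(r)})K^{00})
\]
has Frobenius norm $O(n^{1/20})$. By \eqref{Khat}, this function changes by $O(n^{-1/20})$ between $K$ and $\widehat K$. Theorem~\ref{T:clt}(iii) completes the proof.
\end{proof}

The theorem holds along every sequence satisfying the assumptions, so the convergence is uniform for given $C$ and $\delta$. By conditioning, it also covers errors that are Gaussian given random matrices $\Sigma_i$, such as normal scale mixtures, provided the assumptions hold with probability tending to one. We do not treat other non-Gaussian errors, and we do not claim that (A3) is necessary for a valid test to exist.

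\subsection{Two classes of designs}\label{sec:design}

The first class is restricted only through its leverages. The second allows any ratio $q/n$ below one.

\begin{proposition}\label{P:design}
In each of the following cases, $A_0,A_1$ is a matched pair satisfying (A1), (A5) and $\|A_0-A_1\|_F^2\ge q_1/2$.
\begin{itemize}
\item[(i)] The leverages of $Z$ are at most $1/3$, those of $Z_2$ are at most $1/6$, and
\[
A_0=\Pi_0,\qquad A_1=\Pi_1D_w\Pi_1,\qquad w=(\Pi_1\circ\Pi_1)^{-1}\dg\Pi_0 .
\]
Here $c^{(r)}$ is the solution with zero diagonal of $\CP_0(c)=\Theta_r$.
\item[(ii)] The $z_i$ are i.i.d.\ centred nondegenerate Gaussian vectors and $q\le(1-\delta)n$. The matrices $A_0$ and $A_1$ are the fitted matrices $\widehat R$ from \eqref{L}, with $A=I$ and with $Z_2$ and $Z$ in place of $X$. Here $c^{(r)}=0$, the conclusion holds with probability tending to one, and $\|A_a\|\le n/(n-q)+o_P(1)$.
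\end{itemize}
\end{proposition}

In case (i), $A_0-A_1$ is the matrix with zero diagonal used in the least-squares statistics of Yamada et al.\ (2020) and Lou, Zhang and Wu (2023). Inversion of $\Pi_1\circ\Pi_1$ goes back to Hartley, Rao and Kiefer (1969).

\begin{proof}
(i) Let $\Pi$ be a projection with diagonal entries $1-h_i$. Row $i$ of $\Pi\circ\Pi$ has diagonal entry $(1-h_i)^2$ and off-diagonal sum $h_i(1-h_i)$. Thus
\begin{equation}\label{dom}
\Pi\circ\Pi\succeq\diag\{(1-h_i)(1-2h_i)\}.
\end{equation}
For $\Pi=\Pi_1$, coordinate $i$ of $(\Pi\circ\Pi)(w-\mathbf1)$ lies in $[0,h_i]$. The row at which $|w_i-1|$ is largest gives $\|w-\mathbf1\|_\infty\le3/2$. Each row then gives $w_i-1\ge-\frac32h_i/(1-h_i)\ge-\frac34$. So $\frac14\Pi_1\preceq A_1\preceq\frac52\Pi_1$. Now (A1) follows from \eqref{dom} and the Schur product theorem. Compressing $A_0-A_1$ to the range of $\Pi_0-\Pi_1$ gives the Frobenius bound.

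For (A5), write $A=\Pi_0$. On symmetric matrices, the map
\[
F\mapsto AFA-AD_{M^{-1}\dg(AFA)}A
\]
is the orthogonal projection onto $\{F:F=AFA,\ \dg F=0\}$. Its matrix on the orthonormal system $(e_ie_j'+e_je_i')/\sqrt2$, $i<j$, is $P$. Since this system spans a space containing the range, $P$ is a projection. We have $A_{ij}^2\le1/36$ for $i\ne j$, and $\sum_{k\ne i}A_{ik}^2\le5/36$. Hence \eqref{dom} gives $\alpha_{ij}'M^{-1}\alpha_{ij}\le\frac52A_{ij}^2+\frac1{144}$, and
\[
P_{ij,ij}\ge\tfrac{25}{36}-4A_{ij}^2-\tfrac1{72}\ge\tfrac{41}{72}>\tfrac12 .
\]
It follows that the symmetric matrix $P\circ P$ is diagonally dominant with a fixed margin. Its inverse is therefore bounded on $\ell^1$ and on $\ell^\infty$. As $\Theta_r$ has zero diagonal and bounded absolute row sums, $(P\circ P)^{-1}\Theta_r$ is a weight array.

(ii) Apply Theorem~\ref{T:clt} to the data $Z$ with $A=I$, for which $\rho(MK)=q/n$. Do the same for $Z_2$, taking $A_0=I$ if $q_2=0$. The fitted matrices have unit diagonal and annihilate the respective designs. By part (iv), they are within $o_P(1)$ in norm of $n\Pi_1/(n-q)$ and $n\Pi_0/(n-q_2)$. Together with part (ii), this gives (A1) and the two norm bounds. Their off-diagonal entries are uniformly $\prec n^{-1/2}$, so the entries of $\Theta_r$ are uniformly $\prec n^{-1}$. Thus $\|\Theta_r\|_F\prec1$, which gives (A5).
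\end{proof}

For these designs, Lemma~\ref{L:el} shows that (A2), (A3) and (A6) hold as soon as
\begin{equation}\label{suff}
\min(p,q_1)\ge\delta n,\qquad \delta\Sigma\preceq n\Sigma_i\preceq C\Sigma,\qquad
\max_a\|A_a\|\,\max_i\tr(\Sigma^{-1}\Sigma_i)\le1-\delta .
\end{equation}
In case (ii) the model is understood conditionally on $Z$, and the $\Sigma_i$ may depend on $Z$. The last condition then amounts to $\max_i\tr(\bar\Sigma^{-1}\Sigma_i)\le(1-\delta)(n-q)$, where $\bar\Sigma$ is the average of the $\Sigma_i$. For equal covariance matrices this is the usual requirement that $p/(n-q)$ stay below one.

\subsection{Comparison with the CLRT}

The next result shows that the protection against heteroscedasticity costs no local power in a balanced design.

\begin{proposition}
Suppose that the $\Sigma_i$ are equal and that $\Pi_0,\Pi_1$ have constant diagonals. Let $p/q_1$ and $p/(n-q)$ converge to limits in $(0,1)$. Assume that $A_0=\Pi_0$ and $A_1=\frac{n-q_2}{n-q}\Pi_1$ satisfy (A1) and (A5). Then $T_n$ differs from the standardised CLRT statistic by $o_P(1)$, both under $H_0$ and under alternatives satisfying (A4).
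\end{proposition}

\begin{proof}
Here $K=p(n-q_2)^{-2}\mathbf1\mathbf1'$. So (A2), (A3) and (A6) hold, with $\rho(M_{11}K)=p/(n-q)$, and
\[
f_2(K)=2\log\frac{1-p/(n-q_2)}{1-p/(n-q)} .
\]
This converges to the variance $\upsilon(f)$ of Bai et al.\ (2013). The vector $\kappa$ is constant, and $\widetilde R_a$ is a fixed multiple of a projection of fixed rank. Hence $\ell_a(-\kappa)-\log|X\Pi_aX'|$ is nonrandom. By \eqref{i2} and the consistency of $\widehat f_r$,
\[
T_n=\upsilon(f)^{-1/2}(-\log\Lambda_n-b_n)+o_P(1),
\]
where $b_n$ is nonrandom and does not depend on $B$. Both statistics are asymptotically standard normal under $H_0$, so their centring constants differ by $o(1)$.
\end{proof}

\section{A high-dimensional multiple sample Behrens--Fisher test}\label{sec:multi}

Consider independent samples of sizes $n_1,\dots,n_q$ from the populations $\CN_p(\mu^{(g)},\Sigma^{(g)})$. We test whether all the means are equal. Let $n=\sum n_g$ and $n_*=\min n_g$. Let $\bar\mu$ and $\bar\Sigma$ be the averages of the means and of the covariance matrices with weights $n_g/n$.

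This is the problem \eqref{H0} with $Z_2=\mathbf1'$. The leverages are $1/n_g$ in the full model and $1/n$ under the null. For the pair of Proposition~\ref{P:design}(i), $w_i=(1-1/n)\,n_g/(n_g-1)$ in group $g$. Thus $\Sigma=(n-1)\bar\Sigma$ and
\[
XA_0X'=\sum_i(x_i-\bar x)(x_i-\bar x)',\qquad XA_1X'=\Big(1-\frac1n\Big)\sum_gn_gS_g,
\]
where $S_g$ is the unbiased sample covariance matrix of group $g$. Theorem~\ref{T:main} and \eqref{suff} give the following.

\begin{proposition}
Assume that $n_*\ge3$, $\min(p,q)\ge\delta n$, $\delta\bar\Sigma\preceq\Sigma^{(g)}\preceq C\bar\Sigma$ and
\[
\max_g\tr(\bar\Sigma^{-1}\Sigma^{(g)})\le(1-\delta)(1-1/n_*)\,n .
\]
If the means are equal, then $T_n\Rightarrow\CN(0,1)$. More generally, suppose that the squared distances $\Delta_g=\|\bar\Sigma^{-1/2}(\mu^{(g)}-\bar\mu)\|^2$ satisfy $\sum n_g\Delta_g\le Cn$ and $\max\Delta_g\le Cn^{1/3}$. Then $T_n-\psi_n/\sqrt{f_2(K)}\Rightarrow\CN(0,1)$, with
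\[
\psi_n=\log\Big|I+\frac1{n-1}\bar\Sigma^{-1}\sum_gn_g(\mu^{(g)}-\bar\mu)(\mu^{(g)}-\bar\mu)'\Big| .
\]
\end{proposition}

Equal group sizes do not protect the CLRT. Take an even number of groups of one fixed size, at least three, and let $p/(n-q)$ tend to a limit in $(0,1/2)$. With equal covariance matrices, the null distribution of $\Lambda_n$ is that of a product of independent beta variables, and
\[
-\log\Lambda_n=\sum_{j=0}^{p-1}\log\Big(1+\frac q{n-q-j}\Big)+O_P(1).
\]
Now let half of the groups have covariance matrix $I$, and let the others have no noise. The within-group matrix is that of the noisy half, and the total matrix dominates that of the noisy half. The same formula, applied to this half, gives
\[
-\log\Lambda_n\ge\sum_{j=0}^{p-1}\log\Big(1+\frac q{n-q-2j}\Big)+O_P(1).
\]
The two sums differ by a positive multiple of $n$, so the size of the CLRT tends to one. Theorem~\ref{T:main} still applies. Indeed (A2) is clear, (A3) follows from Lemma~\ref{L:el}(b), and the pairs within the noisy groups give (A6).

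\section{Proofs}\label{sec:proofs}

It remains to prove Theorem~\ref{T:clt}. We reveal the noise as a Brownian motion, and add a drift which keeps the inverse of a bordered matrix nearly constant. This is a form of the method of random characteristics; see von Soosten and Warzel (2019), and Cipolloni, Erd\H os and Schr\"oder (2024) for products of two resolvents. It describes $\ell$ at the unknown point $-\kappa$. We then compute the effect of maximising over $n$ variables.

By equivariance we take $\Sigma=I$, so that $\|\Gamma_i\|\le C/n$ and $\sum d_i\Gamma_i=I$. Put $\nu=n^{-1/2}+\eta$. The indices $a,b$ are omitted when no confusion can arise.

\subsection{The interpolation}

Let $U=A^{1/2}$ have columns $u_i$, which we also regard as the vectors $(u_i,0)$ of $\mathbb R^{n+p}$. Let $E_t$ have independent Brownian columns $\varepsilon_i(t)$ with covariance matrices $t\Gamma_i$, so that $X=\mu+E_1$. Set
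\[
J=\begin{pmatrix}I_n&0\\0&-I_p\end{pmatrix},\quad
W_t=\begin{pmatrix}0&UE_t'\\E_tU&0\end{pmatrix},\quad
H_t=\begin{pmatrix}I-tUD_\kappa U&U\mu'\\ \mu U&-(1-t)I\end{pmatrix}+W_t .
\]
Write $G_t=H_t^{-1}$, $R_t=U(G_t)_{11}U$ and $N_i=(G_t)_{21}u_i$.

The operator $\CS[F]=\CS^{ab}[F]=\EE\,W_1^aFW_1^b$ is self-adjoint for the Frobenius inner product. Explicitly,
\begin{equation}\label{S}
\CS[F]=\sum_i\begin{pmatrix}\tr(\Gamma_iF_{22})\,u_i^au_i^{b\prime}&u_i^a(\Gamma_iF_{21}u_i^b)'\\
\Gamma_iF_{12}'u_i^au_i^{b\prime}&(u_i^{a\prime}F_{11}u_i^b)\,\Gamma_i\end{pmatrix}.
\end{equation}
In particular $H_t=H_0+t\CS^{aa}[J]+W_t$ and $\langle J,\CS^{aa}[J]\rangle=-2p$. We have
\begin{equation}\label{Sb}
\operatorname{Var}\langle F,W_1\rangle\le\frac Cn\|F\|_F^2,\qquad
\|\CS[F]\|\le\frac C{\sqrt n}\|F\|_F,\qquad \|\CS\|_{HS}\le C .
\end{equation}
The first two bounds follow from $\|\Gamma_i\|\le C/n$. In the third, $\|\CS\|_{HS}$ is the Hilbert--Schmidt norm of $\CS$ as an operator on matrices. Its entries are a rearrangement of those of the cross-covariance matrix of $W_1^a$ and $W_1^b$. That matrix has order $(n+p)^2$ and norm at most $C/n$, which proves the bound.

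Since $H_0^2=\diag(I+U\mu'\mu U,\,I+\mu A\mu')$, we have $\|G_0\|\le1$. The diagonal blocks of $G_0$ are $(I+U\mu'\mu U)^{-1}$ and $-(I+\mu A\mu')^{-1}$, so those of $G_0-J$ have bounded trace norm. From (A4), \eqref{S} and $G_0-J=-G_0(H_0-J)J$ we obtain
\begin{equation}\label{init}
\begin{gathered}
\|G_0-J\|_F\le C,\qquad\|G_0u_i-u_i\|\le\eta,\qquad\|\CS^{aa}[G_0-J]\|_F\le Cn^{-1/2},\\
|(R_0-A)_{ij}|\le\|\mu Ae_i\|\,\|\mu Ae_j\|\le\eta^2,\qquad\|\dg(R_0-A)\|\le C\eta .
\end{gathered}
\end{equation}

Let $\CS_d$ retain only the diagonal blocks in \eqref{S}. The Gram matrices of the families $(u_i^au_i^{b\prime})$ and $(\Gamma_i)$ are $M_{ab}$ and $K$. Hence, as an operator for the Frobenius norm, $\CS_d$ has norm $\rho(M_{ab}K)^{1/2}$, while $\CS-\CS_d$ has norm $O(1/n)$.

Put $\CV_t[F]=G_t^aFG_t^b$. By \eqref{init}, $\|\CV_0[F]-JFJ\|_F\le C\|F\|$. Apply this with $\CS[F]$ in place of $F$, use \eqref{Sb}, and take adjoints. It follows that $\CS\CV_0-\CS_d$ has norm $O(n^{-1/2})$. So for large $n$ the norm of $\CS\CV_0$ is at most a constant $\vartheta<1$. Using \eqref{Sb} once more, we get
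\begin{equation}\label{power}
\|(\CS\CV_0)^k[F]\|+\|\CS_d^k[F]\|\le C\vartheta^k\|F\|,\qquad k\ge0 .
\end{equation}

\subsection{Invertibility along the path}

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023). Let $Y=Y_0+\sum g_jY_j$, where the $Y_j$ are symmetric matrices of order $r$ and the $g_j$ are independent standard normal variables. Let $Y_{\rm free}=Y_0\otimes1+\sum Y_j\otimes s_j$, where $(s_j)$ is a free semicircular family. Write $\sigma^2=\|\sum_{j\ge1}Y_j^2\|$, and let $\omega^2$ be the norm of the covariance matrix of the entries of $Y$. Then, with probability at least $1-e^{-x^2}$, every eigenvalue of $Y$ lies within
\[
C\{(\sigma\omega)^{1/2}(\log r)^{3/4}+\omega x\}
\]
of the spectrum of $Y_{\rm free}$. For our matrices, $\sigma\le C$ and $\omega\le Cn^{-1/2}$.

\begin{lemma}\label{L:inv}
There is a constant $C_0$ such that, with probability tending to one, $H_t^a$ is invertible and $\|G^a_t\|<C_0$ for all $t\in[0,1]$ and $a=0,1$.
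\end{lemma}

\begin{proof}
Write $W_1=\sum g_jY_j$. Realise $s_j=l_j+l_j^*$ by creation operators on Fock space, so that $l_j^*l_k=\delta_{jk}$, and put $\mathcal L=\sum Y_j\otimes l_j$. As in Lehner (1999), we factorise:
\[
(I+\sqrt t\,G_0\mathcal L)^*H_0(I+\sqrt t\,G_0\mathcal L)=H_0+\sqrt t(\mathcal L+\mathcal L^*)+t\CS[G_0].
\]
By \eqref{power}, $\|(G_0\mathcal L)^k\|^2=\|(\CS\CV_0)^k[I]\|\le C\vartheta^k$. The left side therefore has a bounded inverse, uniformly in $t$. By \eqref{init}, the right side is within $o(1)$ of $(H_t)_{\rm free}$. The quoted theorem now bounds $\|G_t\|$ on any fixed finite grid, by a constant that does not depend on the grid.

The same theorem, with $\|\sum Y_j\otimes s_j\|\le2\sigma$, gives $\|W_1\|\le C$ with probability tending to one. By L\'evy's maximal inequality, the oscillation of $H_t$ on every cell of a grid of mesh $\gamma$ is then at most $C\sqrt\gamma$, with probability tending to one. A small fixed $\gamma$ completes the proof.
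\end{proof}

Let $\tau$ be the first time at which $\max_a\|G_t^a\|$ reaches $C_0$, with $\tau=1$ if there is none. The symbol $O_L(r)$ denotes a quantity whose $L^k$ norm is at most $C_kr$ for every $k$, uniformly in $t$ and in all indices. In this notation a quantity at time $t$ is multiplied by the indicator of $\{t\le\tau\}$. A maximum of polynomially many such quantities is $O_L(n^\epsilon r)$ for every $\epsilon>0$.

\subsection{Estimates for one and two inverses}

For a random matrix $Y$ and $k\ge2$, let $[Y]_k=\sup\|\langle F,Y\rangle\|_{L^k}$, the supremum being over nonrandom $F$ with $\|F\|_F\le1$. For a nonrandom linear map $\mathcal A$, Minkowski's inequality gives
\begin{equation}\label{HS}
\big\|\,\|\mathcal A[Y]\|_F\big\|_{L^k}\le\|\mathcal A\|_{HS}\,[Y]_k .
\end{equation}

By It\^o's formula,
\begin{equation}\label{dG}
dG=-G\,dW\,G+G\,\CS[G-J]\,G\,dt .
\end{equation}
Put $y(t)=[G_{t\wedge\tau}-G_0]_k$. By the Burkholder--Davis--Gundy inequality and \eqref{Sb}, the martingale contributes at most $C_kn^{-1/2}$ to $y(t)$. By \eqref{init} and \eqref{HS}, the drift contributes at most $C\int_0^t(y(s)+n^{-1/2})\,ds$. Gronwall's lemma yields
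\begin{equation}\label{one}
[G_{t\wedge\tau}-G_0]_k\le\frac{C_k}{\sqrt n},\qquad
\|\CS[G_t-J]\|_F=O_L(n^{-1/2}),\qquad(R_t-A)_{ij}=O_L(n^{-1/2}).
\end{equation}

Next, let $F$ be nonrandom with $\|F\|\le1$. By \eqref{dG} and \eqref{one}, the drift of $\CV_t[F]$ is $\CV_t\CS\CV_t[F]$ plus a matrix of Frobenius norm $O_L(n^{-1/2})$. Its martingale part, tested against a matrix of unit Frobenius norm, has bracket at most $C/n$.

The operator $\bar\CV_t=\CV_0(I-t\CS\CV_0)^{-1}$ solves $\frac d{dt}\bar\CV=\bar\CV\CS\bar\CV$. With $\CE=\CV-\bar\CV$, we have
\[
\CV\CS\CV-\bar\CV\CS\bar\CV=\CV\CS\CE+\CE\CS\bar\CV .
\]
Consider $\sup_{\|F\|\le1}[\CE_{t\wedge\tau}[F]]_k$. It controls the first term by \eqref{HS}. It also controls the second, because $\CS\bar\CV_t[F]$ is nonrandom and has bounded norm by \eqref{power}. Gronwall's lemma gives
\begin{equation}\label{two}
\sup_{\|F\|\le1}\big[\CE_{t\wedge\tau}[F]\big]_k\le C_kn^{-1/2}.
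\end{equation}

Suppose now that $F$ is also block diagonal. Put $F_t=(I-t\CS\CV_0)^{-1}[F]$ and $F_t^d=(I-t\CS_d)^{-1}[F]$. Both have bounded norm. Since $\CS\CV_0-\CS_d=O(n^{-1/2})$ and $\|F\|_F\le\sqrt{2n}$, we have $\|F_t-F_t^d\|_F\le C$. Hence
\begin{equation}\label{Fd}
\|\bar\CV_t[F]-F^d_t\|_F\le C,\qquad
\|F_t-F_t^d\|=t\,\|\CS[\bar\CV_t[F]-F_t^d]\|\le Cn^{-1/2}.
\end{equation}
Together with \eqref{init} and \eqref{two}, this gives
\[
u_i^{a\prime}G_t^aFG_t^bu_j^b=u_i^{a\prime}F_t^du_j^b+O_L(\nu).
\]

On matrices of the form $\diag(U_aD_xU_b,\sum y_i\Gamma_i)$, the operator $\CS_d$ acts by $(x,y)\mapsto(Ky,M_{ab}x)$. Write $K_t=K(I-t^2M_{ab}K)^{-1}$. Since $0\preceq K_t\preceq K/\delta$, its entries are $O(1/n)$. The choice $F=\diag(0,\Gamma_k)$, and for $a=b$ the choice $F=\diag(UD_vU,0)$ with $v$ nonrandom, give after rescaling
\begin{align}
N_i^{a\prime}\Gamma_kN_j^b&=t\sum_l(A_a)_{il}(A_b)_{jl}(K_t)_{lk}+O_L(\nu/n),\label{NN}\\
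(R_tD_vR_t)_{ij}&=\big(AD_{(I-t^2KM)^{-1}v}A\big)_{ij}+O_L(\nu\|v\|_\infty).\label{RR}
\end{align}

\subsection{Proof of (\ref{i1})}

On $\{\tau=1\}$ the inertia of $H_t$ is constant, so $H_1$ has $n$ positive and $p$ negative eigenvalues. Its lower right block vanishes, so $XU$ has rank $p$. Let the columns of $Q$ be an orthonormal basis of $\ker(XU)$, and put $S=Q'(I-UD_\kappa U)Q$. Block elimination shows that $H_1$ has $p$ more eigenvalues of each sign than $S$, and that
\[
|\det H_1|=|XAX'|\,|\det S|,\qquad (G_1)_{11}=QS^{-1}Q'.
\]
Thus $S$ is positive definite. As $\widetilde R=UQQ'U$, the point $-\kappa$ lies in the domain of $\ell$, and
\[
R(-\kappa)=R_1,\qquad\ell(-\kappa)=\log|\det H_1|+p .
\]

It\^o's formula and the self-adjointness of $\CS$ give
\[
d\log|\det H_t|=2\sum_iN_i'\,d\varepsilon_i-p\,dt-\tfrac12\langle G-J,\CS[G-J]\rangle\,dt .
\]
By \eqref{S},
\[
\tfrac12\langle G-J,\CS[G-J]\rangle=\sum_i(R_t-A)_{ii}\tr\{\Gamma_i(G_{22}+I)\}+\sum_iN_i'\Gamma_iN_i .
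\]
In the first sum, each trace is $O_L(1/n)$. This follows from \eqref{one}, the bound $\|\Gamma_i\|_F\le Cn^{-1/2}$, and the bounded trace norm of $(G_0)_{22}+I$. The first sum is therefore $O_L(n^{-1/2})$. For the second, \eqref{NN} gives
\[
\int_0^\tau\sum_iN_i^{a\prime}\Gamma_iN_i^b\,dt=\int_0^1t\tr(M_{ab}K_t)\,dt+o_P(1)=\tfrac12\varphi_{ab}+o_P(1).
\]
Since $|\det H_0|=|I+\mu A\mu'|$, we obtain \eqref{i1} with $\chi_a=2\sum_i\int_0^\tau N_i^{a\prime}d\varepsilon_i$. The brackets of these continuous martingales are $2\varphi_{ab}+o_P(1)$, and the $\varphi_{ab}$ are nonrandom and bounded. The martingale central limit theorem, applied along subsequences, gives the asserted normality.

\subsection{Quadratic forms in the residual matrix}

From now on $a=b$ is fixed, we work on $\{\tau=1\}$, and we write $R=R(-\kappa)$. Note that $K_1=K^{aa}$. For a weight array $c$, put $\|F\|_c^2=\sum|c_{ij}|F_{ij}^2$, so that $\|F\|_c\le C\|F\|_F$.

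Let $\xi_t$ be the martingale part of $R_{t\wedge\tau}$. By \eqref{dG},
\[
d\xi_{ij}=-\sum_k\{(R_t)_{ik}N_j+(R_t)_{jk}N_i\}'\,d\varepsilon_k\qquad(t<\tau).
\]
The bracket of $\langle F,\xi_t\rangle$ grows at rate at most $C\|F\|_F^2/n$. Write $\xi=\xi_1$. By \eqref{init} and \eqref{one}, and because $n\eta^4\to0$,
\begin{equation}\label{xi}
\EE\|\xi\|_c^2\le C,\qquad\|R-A-\xi\|_c=o_P(1).
\end{equation}

Define $\CT F=F-AD_{M^{-1}\dg F}A$.

\begin{lemma}\label{L:quad}
For every weight array $c$,
\[
\tfrac12(\dg\xi)'M^{-1}\dg\xi=\tr(\Omega K_1)+o_P(1),\qquad
\sum_{i,j}c_{ij}(\CT\xi)_{ij}^2=\tr(\CP(c)K_1)+o_P(1).
\]
\end{lemma}

\begin{proof}
The entries of $K_1=K+KMK+\cdots$ are nonnegative. Let $\Xi$ be a symmetric matrix whose entries $\Xi_{kl}$, $k\le l$, are independent centred Gaussian variables of variance $(1+\delta_{kl})(K_1)_{kl}$. Put $\zeta=A\Xi A$. We first compare the brackets of $\xi$ with the covariances of $\zeta$.

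The derivative of the bracket of $\xi_{ij}$ and $\xi_{rs}$ is a sum of four terms. One is $\sum_k(R_t)_{ik}(R_t)_{rk}N_j'\Gamma_kN_s$, and the others arise from the exchanges $i\leftrightarrow j$ and $r\leftrightarrow s$. Apply \eqref{NN}, using $\sum_k|(R_t)_{ik}(R_t)_{rk}|\le C$. Then apply \eqref{RR} with $v=tK_t\alpha_{js}$, for which $\|v\|_\infty\le C/n$. The term becomes
\[
t\,\alpha_{ir}'(I-t^2KM)^{-1}K_t\,\alpha_{js}+O_L(n^{\epsilon-1}\nu).
\]
Now $2t(I-t^2KM)^{-1}K_t$ is the derivative of $t^2K_t$. Hence, up to $O_L(n^{\epsilon-1}\nu)$, the bracket at time $1$ equals
\begin{equation}\label{br}
\alpha_{ir}'K_1\alpha_{js}+\alpha_{is}'K_1\alpha_{jr}=\EE\,\zeta_{ij}\zeta_{rs}.
\end{equation}

Consider a quadratic form $\langle\xi,\mathcal Q\xi\rangle$, where $\mathcal Q$ is symmetric and nonrandom, with bounded coefficients whose absolute sum is $O(n)$. It\^o's formula writes it as a sum of brackets plus $2\int\langle\mathcal Q\xi_t,d\xi_t\rangle$. By \eqref{HS}, the second moment of this integral is at most
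\[
\frac Cn\sup_t\EE\|\mathcal Q\xi_t\|_F^2\le\frac C{n^2}\|\mathcal Q\|_{HS}^2\le\frac Cn .
\]
So \eqref{br} gives $\langle\xi,\mathcal Q\xi\rangle=\EE\langle\zeta,\mathcal Q\zeta\rangle+o_P(1)$.

Replace $M^{-1}$ in the two forms of the lemma by a fixed polynomial in $M$. The resulting forms have bounded operator norm. Their coefficients have absolute sum $O(n)$, because $M$ has bounded row sums and $\|\alpha_{ij}\|_1\le C$. So the preceding conclusion applies to them. By (A1), the polynomial can be chosen within any $\gamma>0$ of $M^{-1}$ in norm, uniformly in $n$. The replacement changes each form by $O(\gamma)$ in $L^1$, for both $\xi$ and $\zeta$, since the entries of both have second moments $O(1/n)$. Letting $\gamma\to0$ extends the conclusion to the original forms.

It remains to compute the two expectations. The first is $\sum_{i,r}(M^{-1})_{ir}\alpha_{ir}'K_1\alpha_{ir}=\tr(\Omega K_1)$. For the second, \eqref{OP} gives $(\CT\zeta)_{ij}=\sum_{k<l}P_{ij,kl}\Xi_{kl}$, so the expectation is $\tr(\CP(c)K_1)$.
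\end{proof}

\subsection{A bound uniform over diagonal matrices}

The maximiser depends on the data, so \eqref{RR} cannot be applied to it. The next lemma removes this difficulty.

\begin{lemma}\label{L:unif}
For every weight array $c$,
\[
\sup_{\|v\|_\infty\le1}\big\|RD_vR-AD_{v+K_1Mv}A\big\|_c=O_P(1).
\]
\end{lemma}

\begin{proof}
Denote the seminorm by $\Phi_v$ and regard it as a function of $E_1$. It is convex in $v$, so it suffices to consider the $2^n$ sign vectors. Let $\mathcal G$ be the set of values of $E_1$ for which $\|G_1\|\le C_0$. By the resolvent identity, $\Phi_v$ is $C$-Lipschitz on $\mathcal G$ for the Frobenius norm.

Take $F=\diag(UD_vU,0)$, and note that $(I-KM)^{-1}=I+K_1M$. We apply \eqref{two} entry by entry and use $\sum|c_{ij}|\le Cn$ and the first bound in \eqref{Fd}. This gives $\EE\,\Phi_v^2\mathbf1_{\tau=1}\le C$. Hence, for a constant $C_1$ and large $n$, each set $\mathcal G\cap\{\Phi_v\le C_1\}$ has probability at least $1/2$.

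The matrix $E_1$ is the image of a standard Gaussian vector under a linear map of norm at most $Cn^{-1/2}$. By Gaussian isoperimetry, it lies within a constant distance of such a set with probability at least $1-e^{-n}$. Therefore $\Pr(E_1\in\mathcal G,\ \Phi_v>C_2)\le e^{-n}$ for a constant $C_2$. A union bound over the sign vectors finishes the proof.
\end{proof}

Put $\bar M=M+MK_1M=(M^{-1}-K)^{-1}$ and $Y=R\circ R-\bar M$. The lemma with $c=I$ gives $\|Yv\|\le O_P(1)\|v\|_\infty$, uniformly in $v$.

The columns of $Y$ have norms uniformly $\prec n^{-1/2}$. For $R\circ R-M=(R-A)\circ(R+A)$, this follows from \eqref{one}. For $MK_1M$, it holds because the entries are $O(1/n)$. Thus we also have $\|Yv\|\prec n^{-1/2}\|v\|_1$, uniformly in $v$.

Split a unit vector according to whether its coordinates exceed $n^{-1/4}$ in absolute value. The large part has $\ell^1$ norm at most $n^{1/4}$. The two bounds then give
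\begin{equation}\label{hess}
\|R\circ R-\bar M\|\prec n^{-1/4}.
\end{equation}

\subsection{End of the proof of Theorem \ref{T:clt}}

Let $g=\dg(R-A)$ and $h_0=M^{-1}g$. By \eqref{init}, \eqref{HS} and \eqref{one}, and since $\|K_1\|_F\le C$,
\[
\|h_0\|=O_P(1),\qquad\|h_0\|_\infty\prec\nu,\qquad\|K_1g\|\prec\nu .
\]
For the middle bound we used that each row of $M^{-1}$ is nonrandom and has bounded Euclidean norm. Lemma~\ref{L:unif} now gives, for every weight array,
\begin{equation}\label{key}
\|RD_{h_0}R-AD_{h_0}A\|_c\prec\nu .
\end{equation}
In particular, $c=I$ gives $\|(R\circ R)h_0-g\|\prec\nu$.

When $\|h\|_\infty$ is below a small constant, $-\kappa+h$ is in the domain of $\ell$. We then have $R(-\kappa+h)=(I+RD_h)^{-1}R$ and $\ell(-\kappa+h)-\ell(-\kappa)=\log|I+RD_h|-\tr(AD_h)$. Expanding,
\begin{gather}
\|R(-\kappa+h)-R+RD_hR\|_F\le C\|h\|_\infty\|h\|,\label{tay1}\\
\ell(-\kappa+h)-\ell(-\kappa)=g'h-\tfrac12h'(R\circ R)h+O(\|h\|_\infty\|h\|^2).\label{tay2}
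\end{gather}
By \eqref{key} and \eqref{tay1}, the gradient of $\ell$ at $-\kappa+h_0$ has norm $\prec\nu$.

Recall that $\bar M\succeq\delta I$ and that the operator norm is submultiplicative for the entrywise product. By \eqref{hess}, with probability tending to one, the Hessian is at most $-\delta I/2$ on a fixed small $\ell^\infty$ neighbourhood of $-\kappa$. Hence $\ell$ has a strict local maximum at a point $-\kappa+\widehat h$ with $\|\widehat h-h_0\|\prec\nu$. By concavity it is the unique global maximum.

From \eqref{tay2} and \eqref{key},
\[
L_A(X)-\ell(-\kappa)=\tfrac12g'M^{-1}g+o_P(1).
\]
With \eqref{xi} for $c=I$ and Lemma~\ref{L:quad}, this proves \eqref{i2}.

Next, $\|\widehat R-R\|\le C\|\widehat h\|_\infty\prec\nu$. Together with \eqref{hess} this proves (ii). Together with \eqref{one} it proves (iv), since $\nu=n^{-1/2}$ when $\mu=0$.

Finally, \eqref{xi}, \eqref{key} and \eqref{tay1} give $\|\widehat R-A-\CT\xi\|_c=o_P(1)$, while $\|\CT\xi\|_c=O_P(1)$. Part (iii) follows from Lemma~\ref{L:quad}. \qed

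\begin{thebibliography}{99}\small
\bibitem{AS} Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \emph{J. Econometrics} \textbf{236}. arXiv:2003.07320.
\bibitem{An} Anderson, T. W. (1963). A test for equality of means when covariance matrices are unequal. \emph{Ann. Math. Statist.} \textbf{34}, 671--672.
\bibitem{BJYZ} Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. \emph{Statistics} \textbf{47}. arXiv:1206.0867.
\bibitem{BBH} Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} \textbf{234}. arXiv:2108.06312.
\bibitem{CJN} Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} \textbf{113}, 1350--1361.
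\bibitem{CES} Cipolloni, G., Erd\H os, L. and Schr\"oder, D. (2024). Mesoscopic central limit theorem for non-Hermitian random matrices. \emph{Probab. Theory Related Fields} \textbf{188}.
\bibitem{DD} Dette, H. and D\"ornemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. \emph{J. Multivariate Anal.} \textbf{178}. arXiv:1905.10354.
\bibitem{HLN} Hachem, W., Loubaton, P. and Najim, J. (2008). A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. \emph{Ann. Appl. Probab.} \textbf{18}, 2071--2130.
\bibitem{HRK} Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} \textbf{64}, 841--851.
\bibitem{HJWX} He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. \emph{Statist. Sinica} \textbf{31}. arXiv:1812.06894.
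\bibitem{Ja} James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. \emph{Biometrika} \textbf{41}, 19--43.
\bibitem{Jo} Johansen, S. (1980). The Welch--James approximation to the distribution of the residual sum of squares in a weighted linear regression. \emph{Biometrika} \textbf{67}, 85--92.
\bibitem{Le} Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} \textbf{121}, 453--486.
\bibitem{LAP} Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. \emph{Bernoulli} \textbf{26}. arXiv:1810.02043.
\bibitem{LZW} Lou, Z., Zhang, X. and Wu, W. B. (2023). High-dimensional analysis of variance in multivariate linear regression. \emph{Biometrika} \textbf{110}. arXiv:2301.04209.
\bibitem{SW} von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} \textbf{24}.
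\bibitem{YHTP} Yamada, T., Himeno, T., Tillander, A. and Pavlenko, T. (2020). Test for mean matrix in GMANOVA model under heteroscedasticity and non-normality for high-dimensional data. arXiv:2008.04692.
\end{thebibliography}

\end{document}
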